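# How a Wide Perceptron Transfers an Unknown Orthogonal Symmetry from Two Generic Classes – A Learned-Pooling Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Perin and Deny (2025) asked whether a standard network that sees some classes in all poses can recognize other classes in poses it has never seen. They found no such mechanism in the kernel regime and left the feature-learning regime open. We prove that an ordinary fully connected network has one, and that two well-observed classes are enough to trigger it.

Let an unknown compact group act orthogonally, but not transitively, on the unit sphere, and fix finitely many generic, noise-free objects. Two of them, from different classes, are shown in many random poses. Every other object is shown once. We train all layers of a two-hidden-layer erf network by gradient descent with one constant learning rate. Suppose the first hidden layer is much wider than the second, the second-layer weights start at scale 1/width, and the learning rate lies in a window above the kernel scale. Then, with high probability, the network classifies *every pose of every object* correctly. The first step turns the second layer into a saturated pooling layer for the unknown group. For a fixed number of random objects, four well-observed classes and any reducible action, all sizes are polynomial in the dimension and independent of the group's order. On some of these datasets, the same network at a kernel-scale learning rate fits the training set and fails.

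In the mean-field scaling, the invariance appears at any depth, for bounded training time on nearly symmetric data. With an infinitely wide, frozen first layer, one class of $2d-1$ generic objects in dimension $d$ yields a complete invariant, for almost all step sizes and initial upper weights. For a finite group acting continuously but not orthogonally, the mechanism fails on an open set of training objects.

## 1 Introduction

The identity of an object does not depend on its pose. When the transformations relating poses are known, this fact can be built into an architecture. When they are unknown, it must be inferred from data that are usually uneven: a few kinds of object are seen from all sides, and many from one side only. *Can a network carry what it learned about pose from the first kind of object to the second?*

Perin and Deny (2025) made this question precise by removing poses of one class from a symmetric dataset. Their analysis of the Neural Tangent Kernel (NTK) limit shows that missing poses are recovered only when the local geometry of the data already favors the right label. They concluded that conventional networks have no way to learn a symmetry absent from their architecture. They also raised two questions: whether this persists outside the NTK regime, for instance when weights scale as 1/width, and what happens for symmetries acting in a latent space.

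We answer the first question by proving that a conventional network does learn such symmetries. The gradient of a second-layer weight is a sum over the training set. When the training set contains whole orbits, this sum is an average over the group. *Gradient descent thereby turns the second hidden layer into a pooling layer for a group that it was never given.* The pooled features are invariant on the whole input space, including on objects that played no part in creating them.

Invariant features do not by themselves give transfer. They must also tell the new objects apart, and they must survive while the network fits the few, asymmetric examples of those objects. Our main theorem establishes both properties for a finite sigmoidal network, trained end to end at a large constant learning rate, for any compact orthogonal group and finitely many generic objects. On the second question, we prove that among finite groups this mechanism works for all training objects exactly when the action is orthogonal.

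**Outline.** Section 2 reviews prior work. Section 3 describes a small problem that local generalization cannot solve. Section 4 develops the theory, starting with exact transfer and its dependence on the learning rate, then turning to deeper networks and nonlinear actions. Section 5 discusses scope and limitations. Proofs are in the appendices.

## 2 Prior Work on Invariance Transfer, Pooling, and Feature Learning

**Experiments give a mixed picture of invariance transfer.** Zhou et al. (2022) find that invariances learned on frequent classes transfer poorly to rare ones. Madan et al. (2022) and Cooper et al. (2021) observe partial transfer and associate it with invariant neurons. Santos-Escriche et al. (2026) report that transformers learn angle-preserving symmetries more readily than others. *Here we identify a regime in which invariant neurons provably arise and transfer is complete.*

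**Training on perfectly symmetric data makes the output of a wide network symmetric.** This is known for ensembles (Gerken and Kessel, 2024) and for shallow mean-field models (Hajjar and Chizat, 2022; Maass and Fontbona, 2024). These are the closest results to ours, and the infinite-width step of Theorem 10 adapts the argument of the last two. They assume that every class is symmetric, so they do not address missing poses. *We locate the invariance in individual hidden neurons, where new classes can use it, and we treat finite networks on data with missing poses.*

**Pooling over the orbit of a template produces an invariant of any input.** This principle underlies the theory of Anselmi et al. (2016), in which the pooling is part of the model. Finitely many generic analytic invariants can separate all orbits (Amir et al., 2023). Other work recovers an unknown group, or its action, by dedicated procedures (Mixon and Vose, 2024; Soleymani et al., 2026; Dinh and Deny, 2026). *We show that supervised gradient descent builds the pooling unaided.*

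**One large gradient step can produce features beyond the reach of a kernel** (Ba et al., 2022; Damian et al., 2022), and learning rates affect what is memorized (Li et al., 2019). We borrow this viewpoint. Feature learning has also been analyzed with a known group (Waber et al., 2026) and with invariant subspaces (Jacot et al., 2025). General transfer bounds improve with the number of source tasks or classes (Maurer et al., 2016; Galanti et al., 2022). *Our group is unknown, its orbits are non-local, and two source classes suffice.*

## 3 Illustration: Four Objects and One Unknown Group

Take four unit vectors $x_1,\dots,x_4$ with four different labels, and a compact group $G$ of orthogonal matrices. The training set contains $N$ random poses of $x_1$, $N$ random poses of $x_2$, and the single images $x_3$ and $x_4$. Let $x_4$ be very close to a pose $gx_3\ne x_3$, without lying on the orbit of $x_3$. One may picture a "9" that differs from an overturned "6" by a small detail.

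The test image $gx_3$ has label 3, yet it nearly coincides with a training image of label 4. A learner that interpolates smoothly will get it wrong. The data nevertheless contain the answer. For any dot-product kernel $k$, the average similarity to the first class,
$$x\longmapsto\int_G k(x,gx_1)\,dg,$$
is constant on *every* orbit, where $dg$ is the Haar probability measure. It typically takes different values on the orbits of $x_3$ and $x_4$. We will show that a perceptron computes such averages and, at a large learning rate, bases its decision on them.

## 4 A Learned-Pooling Theory of Symmetry Transfer

The argument has two parts. First, a gradient step on nearly symmetric data writes group averages into the second layer. Second, a large step saturates that layer, which rounds off the remaining asymmetry and shields the layer from later examples.

### 4.1 General Definitions

Let $d\ge2$, let $\mathbb S$ be the unit sphere of $\mathbb R^d$, and write $\tilde x=(x,1)$. We use $|\cdot|$ for Euclidean and Frobenius norms. The letter $A$ denotes a sufficiently large absolute constant, and $p\in(0,1/2)$ is a failure probability.

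**Definition 1 (Objects, poses, batches).** Let $G$ be a compact subgroup of $O(d)$. The *objects* $x_1,\dots,x_Q\in\mathbb S$ have labels $y_i\in\{1,\dots,C\}$, with $2\le C\le Q$. The *poses* of $x_i$ are the points $gx_i$, labeled $y_i$. A *batch*, or *dataset*, is a finitely supported probability measure on labeled poses. The *margin* of $f:\mathbb S\to\mathbb R^C$ at $(x,y)$ is $f_y(x)-\max_{c\ne y}f_c(x)$.

**Definition 2 (Network).** With $\sigma=\operatorname{erf}$, set
$$h(x)=\sigma(W_1\tilde x)\in\mathbb R^n,\qquad u(x)=W_2h(x)\in\mathbb R^m,\qquad f(x)=W_3\,\sigma(u(x))\in\mathbb R^C .$$
All initial entries are independent. Those of $W_1$ are $\mathcal N(0,1)$, those of $nW_2$ are uniform on $[-1,1]$, and those of $W_3$ are $\mathcal N(0,1/m)$. A step of gradient descent updates all three matrices with the same learning rate $\eta$, using the mean cross-entropy loss of the current batch. We write $f_t$ for the network after $t$ steps.

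The kernel of the first layer is (Williams, 1997)
$$k(x,z)=\mathbb E_w\,\sigma(w\cdot\tilde x)\sigma(w\cdot\tilde z)=\kappa(x\cdot z),\qquad \kappa(s)=\tfrac2\pi\arcsin\tfrac{2(1+s)}5 .$$
Its pooled version $\bar k(x,z)=\int_Gk(x,gz)\,dg$ is $G$-invariant in each argument.

**Definition 3 (Nearly symmetric batch).** Given weights $\omega_i\ge0$ summing to one, the *reference* $\bar\mu$ is the law of $(gx_i,y_i)$ with $i\sim\omega$ and $g\sim dg$. A possibly random batch $\mu$, independent of the initialization, is *$\varepsilon$-symmetric* with reference $\bar\mu$ if
$$\mathbb E\Big|\int\varphi\,d\mu-\int\varphi\,d\bar\mu\Big|\le\varepsilon$$
for every measurable $\varphi$ with values in the unit ball of a Euclidean space.

A union of complete orbits of a finite group is $0$-symmetric. Now take $N$ independent random poses of each of some objects, and one image of each remaining object. By a variance bound, this dataset is $(N^{-1/2}+2Q/N)$-symmetric, with $\omega$ uniform on the first set of objects.

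**Definition 4 (Signature and separation).** The *signature* of $x$ is the invariant vector
$$M(x)=\sum_i\omega_i\,\bar k(x,x_i)\,(e_{y_i}-\mathbf 1/C)\in\mathbb R^C .$$
The *separation* $\Delta$ is the smallest area of the parallelogram spanned by $M(x_i)$ and $M(x_{i'})$, over $i\ne i'$.

### 4.2 Exact Transfer at a Large Learning Rate

**Theorem 5.** Suppose $\Delta>0$, and choose
$$m\ge \frac{AQ\log^2(Q/p)}{\Delta},\qquad \delta=\frac{p^2\Delta}{m^2Q},\qquad n\ge\frac{m^2+d}{\delta^2},\qquad \frac{\log n}{\sqrt n}\le\eta\le\frac1m .\tag{1}$$
Put $\Lambda=\eta n\delta$, so that $\Lambda\ge m\log n$. If the first batch is $\delta$-symmetric, then with probability at least $1-p$ the following hold.

1. Whatever the later batches, for all $1\le t\le e^\Lambda$, all objects $x_i$ and all $g\in G$,
$$|f_t(gx_i)-f_t(x_i)|\le e^{-\Lambda}.$$
2. Suppose every later step uses one dataset, in which the poses of each object have total mass at least $\mu_{\min}$. Then for $Am/(\eta\mu_{\min}^2)\le t\le e^\Lambda$, every pose of every object is classified correctly with margin at least $1$.

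The proof is in App. B. No condition is placed on the density of the orbits or on the distances between individual poses.

**Geometric interpretation.** Let $a_j$ be the $j$-th column of the initial $W_3$. After one step, the preactivation of neuron $j$ is close to $\eta n\,\sigma'(0)\,a_j\cdot M(x)$. Since $\eta n$ is large, the neuron reports only the side of a random hyperplane on which the signature lies. Each object receives a binary code shared by all its poses. Finite width and asymmetric examples perturb the preactivation too little to change its sign. The saturated neurons then pass almost no gradient, and the output layer learns the labels of the codes.

### 4.3 How Many Classes Must Be Well Observed?

**Proposition 6.**

1. Suppose $G$ is not transitive on $\mathbb S$. Fix labels and weights such that at least two classes, but not all, have positive weight. Then $\Delta>0$ for almost every $(x_1,\dots,x_Q)\in\mathbb S^Q$.
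2. Suppose $G$ fixes a nonzero spherical harmonic of degree $\ell\ge1$. Let $C\ge5$, and let $\omega$ be uniform on four objects with distinct labels. If the objects are independent and uniform on $\mathbb S$ and $d\ge d_0$, then $\Delta\ge c\,d^{-\ell}$ with probability at least $1-p$. Here $c>0$ and $d_0$ depend only on $(Q,p,\ell)$.

See App. C. A transitive group leaves nothing to classify. Every reducible action satisfies the hypothesis of part 2 with $\ell=2$: take $|\Pi x|^2-|x|^2\operatorname{rank}(\Pi)/d$, where $\Pi$ projects onto a proper invariant subspace. This includes all cyclic groups when $d\ge3$.

**Corollary 7.** Let $G$ be non-transitive and $C\ge3$. For almost all objects and suitable widths, with probability at least $1-p$, gradient descent classifies all poses of all objects in each of the following settings.

1. *Joint training.* The dataset holds $N\ge4Q/\delta^2$ random poses of each of two objects with different labels, and one image of every other object. Every step uses the whole dataset.
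2. *Arbitrary missing poses.* $G$ is finite. At least two classes, but not all, are observed in all poses, and every object is observed at least once. The first step uses only the complete classes, and all later steps use the whole dataset.

With four well-observed objects in setting 1, and under the hypotheses of Proposition 6(2), the widths, $N$ and the number of steps can all be taken $d^{O(\ell)}$ for fixed $Q$ and $p$, uniformly in $G$. The total failure probability is then at most $2p$.

*Proof.* Combine Theorem 5, Proposition 6 and the two examples after Definition 3. Taking $n\ge1/\mu_{\min}$ makes the time window nonempty, because $e^\Lambda\ge n^m$. ∎

Setting 2 covers the pattern of missing poses studied by Perin and Deny, for any number of rotation angles.

### 4.4 A Case Study: The Same Network at a Small Learning Rate

Say that a dataset has *complexity at most* $B\ge1$ if some function $F(x)=\mathbb E_w\,\psi(w)\sigma(w\cdot\tilde x)$, with $\sum_c\sup|\psi_c|\le B$, has margin at least $1$ on it.

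**Theorem 8.** Train the network of Definition 2 by full-batch gradient descent on a dataset of complexity at most $B$. Let $H\ge2$ and $R=AB\log(QH)$, and suppose
$$m\ge AQR^5/p,\qquad n\ge Am^2d/p^2,\qquad \eta\le1/(An).$$
With probability at least $1-p$, the function $f_t$ is $AR$-Lipschitz for all $t\le H/(\eta n)$, and the training loss is at most $4R^2/H$ at one of these steps.

**Corollary 9.** Let $G$ be nontrivial and non-transitive. There are an instance of the problem of Section 3 and widths $m,n$ for which each of the following has probability at least $1-p$.

- With $\eta=1/m$, training reaches a network that classifies every pose of every object correctly.
- With $\eta\le1/(An)$, training reaches margin $1$ on the whole training set. When it first does, it misclassifies a pose of $x_3$.

Both results are proved in App. D. *The architecture, the initialization and the data are the same in the two cases. Only the learning rate differs.*

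### 4.5 Extension to Any Depth and to Small Steps

Saturation protects the invariance but is not its cause. To see this, replace the output layer by a network of any depth and fixed widths,
$$f=W_{L+1}\sigma(\cdots W_3\,\sigma(u)),\qquad\theta=(W_3,\dots,W_{L+1}),$$
started from a given $\theta_0$. Use the mean-field learning rates $n\alpha$ for $W_1$, $\gamma/n$ for $W_2$, and $\eta$ for $\theta$. In this scaling every layer can move by an amount of order one.

**Theorem 10.** Let all batches be $\varepsilon$-symmetric with the same reference. There are deterministic $G$-invariant functions $\bar u_t:\mathbb S\to\mathbb R^m$ such that, whenever $t(\alpha+\gamma+\eta)\le\tau$,
$$\mathbb E\sup_{x\in\mathbb S}|u_t(x)-\bar u_t(x)|\le K\big(\varepsilon+\sqrt{d/n}\big).$$
The constant $K$ depends only on $\tau$, $\theta_0$ and the widths above the first hidden layer. The same bound holds for $\mathbb E\sup_{x,g}|z_t(gx)-z_t(x)|$, for every neuron $z$ beyond the first hidden layer.

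A first-layer neuron is invariant only if $G$ fixes its weight vector. The second hidden layer is therefore, in general, the earliest place where invariance can appear. The next result shows that this layer can discard the pose *and nothing else*.

**Theorem 11.** Let $G$ be non-transitive and $\alpha=0$. Let the reference be uniform on $J\ge2d-1$ objects that all carry the same label, and let $m\ge J$ and $t\ge2$. For almost all such objects and almost all $(\gamma,\eta,\theta_0)$,
$$\bar u_t(x)=\bar u_t(x')\iff x'\in Gx\qquad\text{for all }x,x'\in\mathbb S.$$

Thus a single class yields a complete invariant. By Theorem 10, a nearest-neighbor rule on $u_t$ then recognizes any finite set of inequivalent new objects from one image each, with probability tending to one as $n\to\infty$ and $\varepsilon\to0$. Both theorems are proved in App. E.

### 4.6 Nonlinear Actions

A symmetry acting in a latent space generally moves inputs nonlinearly. The limit $\bar u_t$ still exists for such an action, but it need not be invariant.

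**Theorem 12.** Let a finite group act on $\mathbb S$ by homeomorphisms. Let $\bar u_t$ be the limit obtained by training on the uniformly weighted orbit of one object $z$.

1. If every group element acts by an orthogonal matrix, then $\bar u_t$ is invariant for all $z$ and $t$.
2. Otherwise, there is a nonempty open set of objects $z$ for which, at every $t\ge1$ and almost every $(\alpha,\gamma,\eta,\theta_0)$, the function $\bar u_t$ is not invariant.

See App. F. *Among finite group actions, learned pooling works for all training objects exactly when the action is orthogonal.*

## 5 Discussion

**A fully connected network can learn a symmetry absent from its architecture.** Its first layer treats all orthogonal transformations alike, and the training set selects the subgroup over which the second layer pools. No pairing of poses and no list of candidate groups is needed.

**How does this relate to the failures reported by Perin and Deny?** The results are compatible. Their theory concerns the kernel regime, where Theorem 8 also finds only local generalization. Their experiments initialize weights at scale $1/\sqrt n$, so second-layer neurons begin with a non-invariant component of order one, which our hypotheses exclude. What fails is the extension of their conclusion to conventional networks in general. Theorem 12 supports their doubts about latent symmetries, for this mechanism and for finite groups.

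**What are the limits of the theory?** Theorem 5 concerns finitely many noise-free objects and a saturating activation. Its hidden layers do essentially all their learning in the first step, and its polynomial bounds are far from practical sizes. With two well-observed classes, objects are distinguished by a single ratio of invariants, so $\Delta$ can be small. Theorem 10 allows sustained feature learning, but only for bounded time, which may be too short to fit a rare class. We report no experiments.

**Two questions remain open.** The first is whether exact transfer occurs in ReLU networks at a constant learning rate, where saturation is unavailable. The second is whether a trained first layer can reduce the number of objects needed in Theorem 11.

# Appendix

We write $\lesssim$ and $O(\cdot)$ for bounds up to absolute constants that do not depend on $A$, unless stated otherwise. We use
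$$|\sigma|\le1,\qquad 1\le\sigma'(0)\le2,\qquad |\sigma''|\le1,\qquad 0<\sigma'(s)\le\min(2,4e^{-2|s|}),\qquad 1-|\sigma(s)|\le2e^{-2|s|}.$$
We also use repeatedly that a nonzero real-analytic function on a connected analytic manifold vanishes only on a null set.

## A Two Lemmas on the First Layer

**Lemma 13.** The kernel $\bar k$ is nonnegative and real-analytic on $\mathbb S^2$. The integral operator of $k$, for the uniform probability measure, acts on spherical harmonics of degree $\ell$ by a scalar $\lambda_\ell$. These satisfy $\lambda_0>\lambda_1>\dots>0$ and $\lambda_\ell\ge c_\ell d^{-\ell}$, with $c_\ell>0$ independent of $d$.

*Proof.* The function $\kappa$ is nonnegative on $[-1,1]$ and analytic on a neighborhood of it, which gives the first claim. The Funk–Hecke and Rodrigues formulas (Atkinson and Han, 2012) give, for a smooth kernel $q(x\cdot z)$,
$$\lambda_\ell(q)=\frac{\mathbb E\,q^{(\ell)}(s_\ell)}{d(d+2)\cdots(d+2\ell-2)},$$
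where $s_\ell$ has density proportional to $(1-s^2)^{\ell+(d-3)/2}$.

Write $\kappa(s)=\sum_\nu b_\nu(1+s)^\nu$, where $b_\nu\ge0$, with strict inequality for odd $\nu$. All Taylor coefficients of $\kappa$ at $0$ are then positive. Since $s_\ell$ is symmetric, $\mathbb E\kappa^{(\ell)}(s_\ell)\ge\kappa^{(\ell)}(0)>0$, which gives the lower bound.

For $q=(1+s)^\nu$, a Beta integral gives
$$\frac{\lambda_{\ell+1}(q)}{\lambda_\ell(q)}=\frac{\nu-\ell}{\nu+\ell+d-1}<1\qquad(\ell\le\nu),$$
and $\lambda_\ell(q)=0$ for $\ell>\nu$. Summing over $\nu$ gives strict monotonicity. ∎

Since all eigenvalues are positive, the functions $k(\cdot,z)$ span a dense subspace of $C(\mathbb S)$, and $\iint k\,d\pi\,d\pi>0$ for every nonzero signed measure $\pi$. Applying this to combinations of two orbit measures gives
$$\begin{pmatrix}\bar k(x,x)&\bar k(x,x')\\ \bar k(x',x)&\bar k(x',x')\end{pmatrix}\succ0\qquad\text{whenever }x'\notin Gx.\tag{2}$$

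**Lemma 14.** Let $(w_l,\psi_l)$, $l\le n$, be i.i.d. pairs of random vectors with $\sum_c\operatorname{ess\,sup}|\psi_{l,c}|\le B$. Then
$$\mathbb E\sup_{x\in\mathbb S}\Big|\frac1n\sum_l\psi_l\,\sigma(w_l\cdot\tilde x)-\mathbb E\,\psi_1\sigma(w_1\cdot\tilde x)\Big|\lesssim B\sqrt{\mathbb E|w_1|^2/n}.$$

*Proof.* Fix a coordinate $c$ and symmetrize with random signs $\epsilon_l$. The maps $s\mapsto\psi_{l,c}\sigma(s)$ vanish at $0$ and are $2|\psi_{l,c}|$-Lipschitz. By the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), the expectation is at most a constant times
$$\operatorname{ess\,sup}|\psi_{1,c}|\cdot\mathbb E\Big|\frac1n\sum_l\epsilon_lw_l\Big|.$$
Apply Cauchy–Schwarz and sum over $c$. ∎

## B Proof of Exact Transfer (Theorem 5)

Let $w_l$ be the rows of $W_1$ and $a_j$ the columns of $W_3$. Superscripts denote time. Put $r=e_y-\operatorname{softmax}f(x)$, so $|r|\le\sqrt2$. One step on a batch $\mu$ adds to the parameters
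$$
\begin{aligned}
a_j:&\quad \eta\textstyle\int r\,\sigma(u_j)\,d\mu,\\
(W_2)_{jl}:&\quad \eta\textstyle\int (a_j\cdot r)\,\sigma'(u_j)\,h_l\,d\mu,\\
w_l:&\quad \eta\textstyle\int\sum_j(a_j\cdot r)\,\sigma'(u_j)\,(W_2)_{jl}\,\sigma'(w_l\cdot\tilde x)\,\tilde x\,d\mu .
\end{aligned}\tag{3}
$$

### B.1 Four Events

Since $|M|\le1$, we have $|M(x_i)|\ge\Delta$. The cosine $\rho_{ii'}$ between two different signatures satisfies $\rho_{ii'}^2\le1-\Delta^2$. Let $\mu_0$ be the first batch, and define
$$\tau=\frac{p\Delta}{4m^{3/2}Q},\qquad \Sigma_{ij}=\operatorname{sign}\big(a_j^0\cdot M(x_i)\big),\qquad M_n(x)=\int(e_y-\mathbf 1/C)\,\frac{h^0(x')\cdot h^0(x)}n\,d\mu_0(x',y).$$
Note that $\delta=4p\tau/\sqrt m$. Each of the following events fails with probability at most $p/4$.

**(E1) $|a_j^0|\le1$ for all $j$.** A chi-square bound gives failure probability at most $m2^{C/2}e^{-m/4}\le p/4$.

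**(E2) $|a_j^0\cdot M(x_i)|\ge\tau$ for all $i,j$.** Each of these $mQ$ Gaussian variables has standard deviation at least $\Delta/\sqrt m$. It therefore lies in $[-\tau,\tau]$ with probability at most $\tau\sqrt m/\Delta$.

**(E3) $\Sigma\Sigma^\top\succeq QI$.** The columns of $\Sigma$ are i.i.d., have squared norm $Q$, and have second moment $\Gamma=\frac2\pi\arcsin(\rho)$, taken entrywise. We bound $\Gamma$ through Hadamard powers, as in Panigrahi et al. (2020).

Write $\arcsin s=\sum_{\nu\ge0}c_\nu s^{2\nu+1}$, where $c_0=1$ and $c_\nu\ge\nu^{-3/2}/6$ for $\nu\ge1$. Every Hadamard power of $\rho$ is positive semidefinite. For $\nu\ge\nu_0=\lceil\log(2Q)/\Delta^2\rceil$, the off-diagonal entries of the $(2\nu+1)$-th power are at most $1/(2Q)$ in absolute value, so that power is $\succeq I/2$. Hence
$$\lambda:=\lambda_{\min}(\Gamma)\gtrsim\nu_0^{-1/2}\gtrsim\Delta/\sqrt{\log 2Q}.$$
By the matrix Chernoff bound (Tropp, 2012), $\lambda_{\min}(\Sigma\Sigma^\top)\ge m\lambda/2$ except with probability $Qe^{-m\lambda/(8Q)}$. By (1), this probability is at most $p/4$ and $m\lambda/2\ge Q$.

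**(E4) $Z:=\sqrt m\int|u^0|\,d\mu_0+\sup_x|M_n(x)-M(x)|\lesssim\tau/\sqrt m$.** The entries of $W_2^0$ are independent, centered and bounded by $1/n$, so the first term has mean at most $m/\sqrt n$.

For the second term, condition on $W_1^0$ and apply Definition 3 to $\varphi(x',y)=(e_y-\mathbf 1/C)h^0(x')^\top/\sqrt n$. This replaces $\mu_0$ by $\bar\mu$ at expected cost $\delta$, uniformly in $x$. Then apply Lemma 14 with $\psi_l=\int(e_y-\mathbf 1/C)\sigma(w_l^0\cdot\tilde x')\,d\bar\mu$ and $B=2$. Altogether,
$$\mathbb EZ\lesssim m/\sqrt n+\delta+\sqrt{d/n}\lesssim\delta,$$
and Markov's inequality gives the claim.

The rest of the proof is deterministic on these four events.

### B.2 The First Step Creates Invariant Codes

By (3), (E1) and $\eta m\le1$, the first step moves each $w_l$ by $O(1/n)$. Each coordinate of $h^1-h^0$ is therefore $O(1/n)$, and each coordinate of $W_2^0h^1$ is at most $1$ in absolute value. Thus
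$$u_j^1(x)=\eta\int(a_j^0\cdot r^0)\,\sigma'(u_j^0(x'))\,h^0(x')\cdot h^0(x)\,d\mu_0+O(1).$$
Moreover $|r^0-(e_y-\mathbf 1/C)|\le|f^0|\le2\sqrt m\,|u^0|$ and $|\sigma'(u^0_j)-\sigma'(0)|\le|u^0|$. So, for all $x\in\mathbb S$ and all $j$,
$$\Big|\frac{u_j^1(x)}{\eta n\,\sigma'(0)}-a_j^0\cdot M(x)\Big|\lesssim Z+\frac1{\eta n}\lesssim\frac\tau{\sqrt m}.$$
The left side is at most $\tau/2$, because $m\ge A$. Since $M(gx_i)=M(x_i)$, (E2) gives
$$\Sigma_{ij}\,u_j^1(gx_i)\ge\frac{\eta n\tau}2=\frac{\Lambda\sqrt m}{8p}\ge5\Lambda\qquad\text{for all }i,j,g.\tag{4}$$

### B.3 Later Steps Preserve the Codes

We claim that $\Sigma_{ij}u_j^t(gx_i)\ge4\Lambda$ for all $i,j,g$ and $1\le t\le e^\Lambda$. By (3), $|a_j^t|\le3t$ for $t\ge1$, and the entries of $W_2^1$ are at most $1$ in absolute value.

Suppose the claim holds at times $1,\dots,t$, with the entries of $W_2$ at most $2$ in absolute value. All later batches consist of poses, so $\sigma'(u_j)\le4e^{-8\Lambda}$ on them. By (3), the step at time $s\le t$ moves each entry of $W_2$, and each $w_l$, by $O(se^{-8\Lambda})$. The total movement since time $1$ is $O(e^{-6\Lambda})$. Hence $|u_j^{t+1}-u_j^1|\lesssim ne^{-6\Lambda}$ everywhere on $\mathbb S$. Since $\Lambda\ge m\log n$, this is less than $1$, and (4) closes the induction.

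Let $\Sigma_i\in\{\pm1\}^m$ be the $i$-th row of $\Sigma$. We have shown that
$$|\sigma(u^t(gx_i))-\Sigma_i|\le2\sqrt m\,e^{-8\Lambda},\qquad |f_t(gx_i)-W_3^t\Sigma_i|\le6mt\,e^{-8\Lambda}.\tag{5}$$
Part 1 follows.

### B.4 The Output Layer Learns the Codes

Let $\mu_i\ge\mu_{\min}$ be the mass of object $i$ in the dataset, and let
$$\mathcal L^\circ(W)=\sum_i\mu_i\,\mathrm{CE}(W\Sigma_i,y_i),$$
where $\mathrm{CE}$ is the cross-entropy. This function is convex and $m$-smooth. Let $V^t$ follow gradient descent on it from $V^1=W_3^1$. Since $\eta\le1/m$, the descent map is nonexpansive, and for every $V^*$,
$$\mathcal L^\circ(V^t)\le\mathcal L^\circ(V^*)+\frac{|V^1-V^*|^2}{2\eta(t-1)}.\tag{6}$$

By (5), the true update of $W_3^t$ differs from this descent map by $O(\sqrt m\,te^{-8\Lambda})$. Nonexpansiveness gives $|W_3^t-V^t|\lesssim\sqrt m\,e^{-6\Lambda}$. Therefore $|f_t(gx_i)-V^t\Sigma_i|\le1/10$ for all $i$ and $g$.

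Let $Y\in\mathbb R^{Q\times C}$ hold the one-hot labels. Put $\beta=\log(10Q/\mu_{\min})$ and $V^*=\beta Y^\top(\Sigma\Sigma^\top)^{-1}\Sigma$. Then $V^*\Sigma_i=\beta e_{y_i}$, so $\mathcal L^\circ(V^*)\le\mu_{\min}/10$. By (E3), $|V^*|^2\le\beta^2\le10m/\mu_{\min}$. Also $|V^1|\le2\sqrt m$.

For $t\ge Am/(\eta\mu_{\min}^2)$, (6) now gives $\mathcal L^\circ(V^t)\le\mu_{\min}/5$. Every code then has cross-entropy at most $1/5$, hence margin at least $3/2$. So $f_t$ has margin at least $1$ on every pose. ∎

## C Separation of Signatures (Proposition 6)

Write $M=\sum_c\chi_c\,(e_c-\mathbf 1/C)$, where $\chi_c(x)=\sum_{i:y_i=c}\omega_i\bar k(x,x_i)$. If $c_0$ is a class of weight zero, then $\chi_c=M_c-M_{c_0}$. For two classes of positive weight, called $1$ and $2$, the linear map $M\mapsto(\chi_1,\chi_2)$ multiplies areas by at most $\sqrt3$. It thus suffices to bound from below the absolute value of
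$$D_{ii'}=\chi_1(x_i)\chi_2(x_{i'})-\chi_1(x_{i'})\chi_2(x_i).$$

### C.1 Generic Objects

The function $D_{ii'}$ is analytic on $\mathbb S^Q$, so we need one configuration where it is nonzero. Choose $x'\notin Gx$. Place $x_i$ at $x$, place $x_{i'}$ at $x'$, and place every other object at one of these two points. Then $D_{ii'}$ is the determinant of the matrix in (2), times the determinant of the $2\times2$ table of the weights that classes 1 and 2 put on $x$ and $x'$.

In choosing the placement, count only objects of positive weight. If one class contains both $i$ and $i'$, put the other class entirely at $x'$. Otherwise, one class can be put entirely at $x$ and the other entirely at $x'$. The table is nonsingular in both cases, which proves part 1.

### C.2 Random Objects

Here constants may depend on $\ell$. Given $i\ne i'$, choose two of the four weighted objects, $z_1$ and $z_2$, whose indices differ from $i$ and $i'$. For their classes, $16D_{ii'}$ equals
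$$D=\bar k(x_i,z_1)\bar k(x_{i'},z_2)-\bar k(x_{i'},z_1)\bar k(x_i,z_2),$$
a function of four independent uniform points.

Let $Y_\ell$ be an invariant harmonic of degree $\ell$ and unit $L^2$ norm. Expand $\bar k$ in an orthonormal basis of invariant harmonics. The coefficient of $Y_\ell(x_{i'})Y_\ell(z_2)$ in $D$ is $\lambda_0\lambda_\ell$. So $\|D\|_2\gtrsim d^{-\ell}$ by Lemma 13.

Replace $\kappa$ by its Taylor polynomial of degree $2\ell+1$, obtaining a polynomial $D_1$. Since $\|(x\cdot z)^{2\ell+2}\|_2\lesssim d^{-\ell-1}$, we have $\|D-D_1\|_2\lesssim\|D\|_2/d$.

Extend $D_1$ harmonically in each variable to a polynomial of degree at most $q=4(2\ell+1)$ on the product of four unit balls. Multiply the four points by independent radii so that they become uniform in the ball, and let $D_2$ be the resulting value. Each radius is within $O(1/d)$ of $1$ in $L^2$. By orthogonality of harmonics, $\|D_2-D_1\|_2\lesssim\|D_1\|_2/d$.

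The inequality of Carbery and Wright (2001) states that a polynomial $P$ of degree at most $q$, under the uniform law on a convex body, satisfies $\mathbb P(|P|\le s\|P\|_2)\le A'qs^{1/q}$, with $A'$ absolute. Combining it with Chebyshev's inequality gives, for large $d$,
$$\mathbb P\big(|D|\le s\|D\|_2/4\big)\lesssim s^{1/q}+(sd)^{-2}.$$
Choose $s$ small and then $d_0$ large so that this probability is at most $p/Q^2$. A union bound over pairs proves part 2. ∎

## D Small Learning Rates

### D.1 Proof of Theorem 8

We use a comparison argument in the style of Ji and Telgarsky (2020). Let $F_n(x)=\frac1n\sum_l\psi(w_l^0)\sigma(w_l^0\cdot\tilde x)$. By standard singular-value bounds (Vershynin, 2018, Chapter 4), a chi-square bound and Lemma 14, the following hold together with probability at least $1-p$:

- the singular values of $W_3^0$ lie in $[1/2,2]$, and $\max_j|a_j^0|\le R^{-2}$;
- $\|W_1^0\|_{\rm op}\lesssim\sqrt n$ and $\|W_2^0\|_{\rm op}\lesssim1/\sqrt n$;
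- $\sup_x|u^0(x)|\le1$ and $\sup_x|F_n(x)-F(x)|\le1/4$.

Let $\Theta=(W_1,W_2,W_3)$, and let $\mathcal B$ be the ball of radius $3R/\sqrt n$ around $\Theta^0$. Since $\sqrt n\ge m\ge AR^5$, throughout $\mathcal B$ we have
$$\|W_1\|_{\rm op}\lesssim\sqrt n,\qquad\|W_2\|_{\rm op}\lesssim R/\sqrt n,\qquad\|W_3\|_{\rm op}\le3,\qquad\max_j|a_j|\lesssim R^{-2}.$$
In particular, every network in $\mathcal B$ is $AR$-Lipschitz.

**Linearization.** Let dots denote derivatives along a unit direction $(\zeta_1,\zeta_2,\zeta_3)$. In $\mathcal B$, the quantities $|\dot h|$, $|\ddot h|$ and $|\ddot u|$ are $O(1)$, while $|\dot u|$ and $|\dot f|$ are $O(\sqrt n)$. With entrywise products,
$$\ddot f=2\zeta_3\big(\sigma'(u)\dot u\big)+W_3\big(\sigma'(u)\ddot u\big)+\sum_ja_j\,\sigma''(u_j)\,\dot u_j^2=O(n/R^2).$$
The first-order Taylor error of $f$ between any two points of $\mathcal B$ is therefore $O(1)$.

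**Comparison point.** Let $\Psi$ have columns $\psi(w_l^0)$, and let $\beta=R/(2B)$. Obtain $\Theta^*$ from $\Theta^0$ by adding $\beta(W_3^0)^+\Psi/(n\sigma'(0))$ to $W_2$, where $+$ denotes the pseudoinverse. Then $|\Theta^*-\Theta^0|\le R/\sqrt n$.

Linearize at $\Theta^0$. Replacing each $\sigma'(u_j^0)$ by $\sigma'(0)$ costs at most $\max_j|a_j^0|\,|u^0|\,R\le1$, so $f_{\Theta^*}=\beta F_n+O(1)$. Consequently, the linearization of $f$ at any $\Theta\in\mathcal B$, evaluated at $\Theta^*$, has margin at least $\beta/2-O(1)$ on the dataset. Its loss is at most $1/H$. By convexity of the cross-entropy, the training loss $\mathcal L$ satisfies
$$\nabla\mathcal L(\Theta)\cdot(\Theta-\Theta^*)\ge\mathcal L(\Theta)-1/H .$$

**Descent.** Since $|r|^2\le2\,\mathrm{CE}$, we have $|\nabla\mathcal L|^2\lesssim n\mathcal L$ in $\mathcal B$. For $\eta\le1/(An)$ and $\Theta^t\in\mathcal B$, it follows that
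$$|\Theta^{t+1}-\Theta^*|^2\le|\Theta^t-\Theta^*|^2-\eta\mathcal L(\Theta^t)+2\eta/H.$$
By induction, $|\Theta^t-\Theta^*|^2\le(R^2+2)/n$ and $\Theta^t\in\mathcal B$ for all $t\le H/(\eta n)$. Summing the inequality gives $\min_t\mathcal L(\Theta^t)\le2(R^2+2)/H\le4R^2/H$. ∎

### D.2 Proof of Corollary 9

Fix $g\ne I$ in $G$. By Proposition 6, we can choose $x_1,x_2,x_3$ such that $gx_3\ne x_3$ and $\Delta>0$ for almost every $x_4$.

The product of the six squared areas in Definition 4 is a nonzero analytic function of $x_4$, and it is at most $\Delta^2$. It vanishes to finite order at $gx_3$. So there is $q$ such that, for every small $\rho$, some $x_4$ within distance $\rho$ of $gx_3$ has $\Delta\ge\rho^q$. We may then choose $m,N,n$, each between $1/\rho$ and a fixed power of $1/\rho$, so that Corollary 7(1) applies with $\eta=1/m$. This gives the first claim.

The sets $Gx_1$, $Gx_2$, $\{x_3\}$ and a small fixed closed cap around $gx_3$ are compact and disjoint. By density, a finite combination of functions $k(\cdot,z)$, with vector coefficients, has margin at least $1$ for labels $1,2,3,4$ on these four sets. So the complexity $B$ is bounded independently of $\rho$ and $N$.

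Take $H=N^2$. Then $R$ is at most a constant times $\log(1/\rho)$, and Theorem 8 applies for small $\rho$. At some step the loss is below $1/(5(2N+2))$, so every training margin exceeds $1$. At the first step where all training margins are at least $1$, we have $|f_t(gx_3)-f_t(x_4)|\le AR\rho<1/2$. The pose $gx_3$ then receives label 4. ∎

## E Deep Networks in the Mean-Field Scaling

### E.1 Proof of Theorem 10

Let $v_l$ be the $l$-th column of $nW_2$, so that $u(x)=\frac1n\sum_lv_l\,\sigma(w_l\cdot\tilde x)$. Let $\xi(x,y)=-\nabla_u\mathrm{CE}$, which depends on $x$ only through $u(x)$. A step reads
$$v\leftarrow v+\gamma\!\int\!\xi\,\sigma(w\cdot\tilde x)\,d\mu,\qquad w\leftarrow w+\alpha\!\int\!(v\cdot\xi)\,\sigma'(w\cdot\tilde x)\,\tilde x\,d\mu,\qquad\theta\leftarrow\theta-\eta\!\int\!\nabla_\theta\mathrm{CE}\,d\mu.\tag{7}$$
Define the limit $(\bar w_t,\bar v_t,\bar\theta_t)$ by running (7) for one randomly initialized neuron, with $\bar\mu$ in place of $\mu$ and $\bar u_t(x)=\mathbb E\,\bar v_t\,\sigma(\bar w_t\cdot\tilde x)$ in place of $u$.

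**Invariance.** Let $G$ act on the first $d$ coordinates of $w$. Suppose $(g\bar w_t,\bar v_t)$ has the same law as $(\bar w_t,\bar v_t)$ for all $g$, as it does at $t=0$. Then $\bar u_t$ is invariant, and hence so is $\xi$. Substituting $x\mapsto gx$ in the integrals against $\bar\mu$ shows that (7) commutes with $(w,v)\mapsto(gw,v)$. The equality of laws therefore holds at time $t+1$.

**Bounds.** From here on, constants may depend on $\tau$, $\theta_0$ and the upper widths. Since $r$ and $\sigma$ are bounded, $W_{L+1}$ stays bounded. This bounds the gradient of $W_L$, hence $W_L$ itself, and so on down to $W_3$, then $\xi$, then $v$. In both systems, the integrands in (7) are thus bounded, and Lipschitz in $(w,v,u,\theta)$, uniformly in $x$. Also $\mathbb E|\bar w_t|^2\lesssim d$.

**Coupling.** As in Mei et al. (2019), start $n$ independent copies of the limiting neuron from the initial weights of the network. Let
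$$D_t=|\theta_t-\bar\theta_t|+\frac1n\sum_l\big(|w_{l,t}-\bar w_{l,t}|+|v_{l,t}-\bar v_{l,t}|\big).$$
Lemma 14 gives $\mathbb E\sup_x|u_t-\bar u_t|\lesssim\mathbb ED_t+\sqrt{d/n}$.

The limiting neurons are independent of the batches. By Definition 3, exchanging $\bar\mu$ for a batch in their integrals costs $O(\varepsilon)$ in expectation. Hence
$$\mathbb ED_{t+1}-\mathbb ED_t\lesssim(\alpha+\gamma+\eta)\big(\mathbb ED_t+\sqrt{d/n}+\varepsilon\big).$$
Since $D_0=0$, Grönwall's inequality proves the first claim. Every later neuron is a Lipschitz function of $u_t$, which proves the second. ∎

### E.2 Proof of Theorem 11

Since $\alpha=0$, and $\bar v_0$ is centered and independent of $\bar w_0$,
$$\bar u_t(x)=\sum_{i=1}^Jc_i\,\bar k(x,x_i),\qquad c_i=\frac\gamma J\sum_{s<t}\xi_s(x_i,y_i)\in\mathbb R^m.$$
It suffices to show that the functions $\bar k(\cdot,x_i)$ separate orbits and that the vectors $c_i$ are linearly independent.

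**The pooled kernels separate orbits.** This is a finite-witness argument (Amir et al., 2023). The pairs $(x,x')$ with $x'\notin Gx$ form an open set $U\subset\mathbb S^2$, of dimension $2d-2$. By (2), for each such pair, $\Phi=\bar k(x,z)-\bar k(x',z)$ is a nonzero analytic function of $z$. It therefore vanishes to finite order at each point.

The zero set of $\Phi$ in $U\times\mathbb S$ is thus covered, in local coordinates, by the countably many hypersurfaces
$$\{\partial_z^\nu\Phi=0,\ \nabla_z\partial_z^\nu\Phi\ne0\}.$$
So the tuples $(x,x',x_1,\dots,x_J)$ for which $\Phi$ vanishes at every $z=x_i$ are covered by countably many submanifolds of codimension $J$. Their dimension is $2d-2+J(d-1)-J$, which is less than $J(d-1)$. Their projection to $\mathbb S^J$ is a null set.

**The coefficients are independent.** Put $b_i=\frac{\sigma'(0)}J\sum_{i'}\bar k(x_i,x_{i'})>0$. These numbers are distinct for almost all objects. Indeed, when $x_{i'}\notin Gx_i$, the difference $b_i-b_{i'}$ depends on a third object $z$ through $\bar k(x_i,z)-\bar k(x_{i'},z)$. This function of $z$ is nonzero and has mean zero, so it is not constant.

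The $c_i$ are analytic in $(\gamma,\eta,\theta_0)$, so one parameter value with full rank is enough. Choose the layers above $W_3$, and a vector $e$, such that the derivative of $-\mathrm{CE}$ with respect to $W_3\sigma(u)$, at zero and along $e$, equals $1$. Set $W_3=\epsilon\,e\,(\beta_1,\dots,\beta_m)$, $\gamma=1/\epsilon$ and $\eta=0$.

As $\epsilon\to0$, the neurons decouple. The $j$-th coordinate of $c_i$ tends to $c_i(\beta_j)$, where
$$c_i(\beta)=\frac\beta J\sum_{s<t}\sigma'(z_{i,s}),\qquad z_{i,0}=0,\qquad z_{i,s+1}=z_{i,s}+\frac\beta J\sum_{i'}\bar k(x_i,x_{i'})\,\sigma'(z_{i',s}).$$
Here $z_{i,1}=\beta b_i$. As $\beta\to\infty$, all later increments are $O(\beta e^{-\beta^2\min_ib_i^2})$. Therefore
$$\frac{J\,c_i(\beta)}{\beta\,\sigma'(0)}=1+(t-1+o(1))\,e^{-\beta^2b_i^2}.$$

These $J$ functions of $\beta$ are linearly independent. In a vanishing combination, letting $\beta\to\infty$ shows that the coefficients sum to zero, and the slowest-decaying exponential with a nonzero coefficient then gives a contradiction. So some $\beta_1,\dots,\beta_J$ make the matrix $(c_i(\beta_j))$ invertible. Full rank persists for small $\epsilon>0$. ∎

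## F Nonlinear Actions (Theorem 12)

Part 1 is contained in Theorem 10. For part 2, let $\mathbb E_g$ denote the group average, and put $\bar k(x,z)=\mathbb E_g\,k(x,gz)$.

**Invariance of the pooled kernel forces orthogonality.** Suppose $\bar k(\cdot,z)$ is invariant for every $z$. Averaging over its first argument shows that $\bar k$ is symmetric, that is,
$$\mathbb E_g\,k(x,gz)=\mathbb E_g\,k(gx,z).\tag{8}$$

Integrate (8) over uniform $x$. The uniform measure and its group average then agree on every function $k(\cdot,z)$. These functions span a dense subspace of $C(\mathbb S)$, so the uniform measure is invariant.

Now integrate (8) against a test function of $x$. This shows that the averaging operator $P\varphi=\mathbb E_g\,\varphi\circ g$ commutes with the integral operator of $k$. The eigenvalues $\lambda_\ell$ are distinct by Lemma 13, so $P$ preserves each space of spherical harmonics. (The same property of averaging operators is central in Lytchak and Radeschi, 2018.) Hence $P$ commutes with the integral operator of every continuous dot-product kernel $q$, which means
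$$\mathbb E_g\,q(x\cdot gz)=\mathbb E_g\,q(gx\cdot z).$$

The right side is invariant in $x$. So, for each group element $g_0$, the multisets $\{x\cdot gz\}_g$ and $\{g_0x\cdot gz\}_g$ coincide. In particular, some $g$ satisfies $|g_0x-gz|=|x-z|$.

Fix $z$ and let $x$ approach it. Since $g_0$ is continuous and the orbit of $z$ is finite, we must have $gz=g_0z$ once $x$ is close enough. Thus $|g_0x-g_0z|=|x-z|$ for all $x$ near $z$. A map with this property at every point does not increase the length of curves. The same holds for $g_0^{-1}$. So $g_0$ is an isometry of the sphere, and hence an orthogonal matrix.

**Conclusion.** If some element is not orthogonal, there are therefore $g,x,z$ with $\bar k(gx,z)\ne\bar k(x,z)$. By continuity, this holds for an open set of $z$.

For such $z$, the difference $\bar u_t(gx)-\bar u_t(x)$ is real-analytic in $(\alpha,\gamma,\eta,\theta_0)$. Indeed, $\bar v_0$ is bounded, and $\sigma$ is holomorphic and bounded, with bounded derivatives, on horizontal strips. So the recursion (7) extends to a complex neighborhood of any real parameter value, uniformly in $\bar w_0$.

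At $\alpha=\gamma=\eta=0$, the derivative of this difference with respect to $\gamma$ is
$$t\,\xi_0\,\big(\bar k(gx,z)-\bar k(x,z)\big),$$
where $\xi_0$ is the value of $-\nabla_u\mathrm{CE}$ at $u=0$. This is nonzero for suitable $\theta_0$. The difference is therefore nonzero for almost every parameter value. ∎
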